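# A FIELD THEOREM FOR THE EULER-LAGRANGE INCLUSION IN DEFINABLE OPTIMAL CONTROL WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal Euler-Lagrange inclusion (ELI) is known to be sufficient for optimality in convex control problems. We prove a sufficiency theorem in which a field of extremals takes the place of convexity. The dynamics and running cost are locally Lipschitz. They are either continuously differentiable in the state or, together with the control set, definable in an o-minimal structure with measurable time coefficients. The terminal data are definable or regular. Extremals are normal and satisfy the ELI and the Weierstrass condition. Their state constraint multipliers are arbitrary measures directed along Fréchet normals.

Suppose that one extremal is assigned to each feasible initial condition, and that the state trajectories depend on the initial condition in a countably Lipschitz way. Then all these extremals are global minimizers if and only if their cost has no downward jumps along admissible trajectories. No regularity is required of the dependence of controls, costates or measures on the initial condition. The Lipschitz hypothesis can be relaxed to a condition of σ-finite length. For fields on subsets of the feasible region, it cannot be relaxed to Hölder continuity of every exponent below one. The theorem is false for the standard nonsmooth maximum principle.

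**Key words:** Optimal control, Euler-Lagrange inclusion, state constraints, sufficient conditions, regular synthesis, o-minimal structures.

*Mathematics Subject Classification.* 49K15, 49J52.

## 1. Introduction

Consider the following problems, indexed by the initial condition $(\tau,\eta)\in[0,1]\times\mathbb R^n$:

$$(P_{\tau,\eta})\quad\text{Minimize}\quad J_\tau(x,u):=\int_\tau^1L(t,x(t),u(t))\,dt+g(x(1))$$

subject to $x(\tau)=\eta$, $x(1)\in C$ and

$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\qquad h(t,x(t))\le0\quad\text{for all }t.\tag{1.1}$$

Here $f$ takes values in $\mathbb R^n$, the functions $L,g,h$ are scalar, $U(t)\subset\mathbb R^m$ and $C\subset\mathbb R^n$.

A *process* on $[a,b]\subset[0,1]$ is a pair $(x,u)$ satisfying (1.1) there, with $x$ absolutely continuous, $u$ measurable and the running cost integrable. It is *admissible* if $b=1$ and $x(1)\in C$. An initial condition is *feasible* if some admissible process starts from it.

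Put $H(t,x,q,u)=q\cdot f(t,x,u)-L(t,x,u)$. The standard nonsmooth maximum principle [16] uses the adjoint inclusion

$$-\dot p(t)\in\operatorname{co}\partial_xH(t,x(t),q(t),u(t)),\tag{1.2}$$

where $q$ is the costate and $p$ is what remains of it after the state constraint term is removed. De Pinho and Vinter [2] introduced the Euler-Lagrange inclusion

$$(-\dot p(t),\xi(t))\in\operatorname{co}\partial_{x,u}H(t,x(t),q(t),u(t)),\qquad\xi(t)\in\operatorname{co}N_{U(t)}(u(t)).\tag{1.3}$$

De Pinho, Ferreira and Fontes [1] extended it to state constrained problems. They also showed that its normal form, unlike (1.2), is sufficient when the problem is convex. Later work removed convexity from the necessary conditions [3] and added the Weierstrass condition [4, 5]. The sufficiency statements in this line of work concern convex problems.

We ask whether the advantage of (1.3) over (1.2) survives without convexity. A single extremal then proves nothing, even for smooth data. The classical remedy is to embed it in a field of extremals.

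For data that are smooth in the state, this is the theory of regular synthesis of Boltyanskii [6] and Brunovský [7]. Piccoli and Sussmann [8] gave it a very general form for problems without state constraints. They assume a semicontinuity property of the cost and, outside a thin set, a weak differentiability of the family that involves the controls. Schättler [9] constructed local fields for smooth state constraints of first order. Nowakowski [10] treated generalized Bolza problems under differentiability assumptions on the families of arcs. Stefani and Zezza [11] work with a Lipschitz Hamiltonian flow whose state projection is invertible.

Our main result, Theorem 3.1, is a field theorem for normal extremals of (1.3) that satisfy the Weierstrass condition. It covers Lipschitz semialgebraic data and, more generally, definable data. The same statement for (1.2) is false, even for an analytic field.

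Only the state trajectories have to depend regularly on the initial condition. The state constraint may have any order and any contact set. Its multiplier may have atoms and a singular continuous part, provided that it points along Fréchet normals. Even for smooth data, we know of no earlier field theorem with these features. The framework of [8], with free terminal time and abstract control sets, differs from ours, and we do not claim to contain it literally. As in all field theory, the field is assumed to be given.

The classical proofs differentiate the family of extremals. We use separability instead. Each process is labelled, at each time, by the stratum of the data that it visits. An extremal is optimal to first order, *relative to the distance between state trajectories alone*, against processes whose controls and labels are close to its own in measure. Convergence in measure is separable, so any family of extremals splits into countably many classes on which this estimate is uniform. A Sard-type argument completes the proof.

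We borrow the projection formula of Bolte, Daniilidis, Lewis and Shiota [12], and the last-exit argument from Zygmund's monotonicity lemma [14]. Definability was used to justify nonsmooth adjoint calculus for differential equations by Marx and Pauwels [13].

## 2. Preliminaries

We write $B$ for the closed unit ball and $\|\cdot\|$ for the supremum norm. The limiting subdifferential and limiting normal cone are denoted by $\partial$ and $N$. For a locally Lipschitz function, $\operatorname{co}\partial$ is Clarke's subdifferential.

A vector $\gamma$ is a *Fréchet normal* to $S$ at $x$, written $\gamma\in\hat N_S(x)$, if $\gamma\cdot(x'-x)\le o(|x'-x|)$ as $x'\to x$ in $S$. A closed set or locally Lipschitz function is *regular* if all its limiting normals or subgradients are of Fréchet type. A subset of a metric space has *σ-finite length* if it is a countable union of sets of finite one-dimensional Hausdorff outer measure $\mathcal H^1$.

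*Definable* refers to a fixed o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets. For $M\subset\mathbb R^d\times\mathbb R^k$ let $M_w=\{z:(w,z)\in M\}$. We use three standard facts [17], with $\dim\emptyset=-\infty$.

**(D1)** Given a definable map on a definable set, the set has a finite partition into $C^1$ cells on each of which the map is $C^1$. These cells are embedded $C^1$ manifolds.

**(D2)** A nonempty fibre $M_w$ of a $C^1$ cell is a $C^1$ cell. A $C^1$ cell in $\mathbb R^n\times\mathbb R^m$ projects onto a $C^1$ cell $Q\subset\mathbb R^n$. It is the image of $Q\times(0,1)^e$, for some $e\ge0$, under a $C^1$ diffeomorphism $(x,\theta)\mapsto(x,\omega(x,\theta))$.

**(D3)** If $Z$ is a definable subset of a cell $M$, and $\dim Z_w<\dim M_w$ whenever $M_w\ne\emptyset$, then $\dim Z<\dim M$.

We also need the following projection formula [12, Proposition 4 and Lemma 8].

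**Proposition 2.1.** *Let $\varphi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable. Every definable subset of $\operatorname{dom}\varphi$ has a finite partition into definable $C^1$ manifolds $\Sigma$ such that $\varphi|_\Sigma$ is $C^1$ and, for $z\in\Sigma$, every element of $\partial\varphi(z)$ agrees on $T_z\Sigma$ with the differential of $\varphi|_\Sigma$.*

Write $F=(f,L)$. Our hypotheses are as follows.

**H1:** $F$ is measurable in $t$ and locally Lipschitz in $(x,u)$, and each $U(t)$ is closed. For every process $(x,u)$ there are $\rho>0$ and $K\in L^1$ such that $F(t,\cdot,u(t))$ is Lipschitz of rank $K(t)$ on $x(t)+\rho B$, for a.e. $t$.

**H2:** One of the following holds.

- (a) $F(t,x,u)=\Phi(t,\psi(w(t),x,u))$ and $U(t)=U_0(w(t))$. Here $w:[0,1]\to\mathbb R^d$ is measurable and each $\Phi(t,\cdot)$ is $C^1$. The map $\psi$ is definable and locally Lipschitz in $(x,u)$. The multifunction $U_0$ has closed values and definable graph.
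- (b) For each $t$, the derivative $D_xF(t,x,u)$ exists and is continuous in $(x,u)$.

**H3:** $g$ is locally Lipschitz and $C$ is closed. Either both are definable or both are regular.

The last part of H1 is used only for the extremals and competitors under consideration. In H2(a), the components of $\psi$ may include $x$ and $u$, so smooth terms need not be definable. We impose nothing on $h$, and put $S(t)=\{x:h(t,x)\le0\}$.

**Definition 2.1.** *An admissible process $(x,u)$ on $[\tau,1]$ is an extremal if there are an absolutely continuous arc $p$, a finite nonnegative Borel measure $\mu$ on $[\tau,1]$ and a $\mu$-integrable function $\gamma$ with the following properties. Put*

$$q(t)=p(t)+\int_{[\tau,t)}\gamma\,d\mu\quad(t<1),\qquad q(1)=p(1)+\int_{[\tau,1]}\gamma\,d\mu.$$

*Then (1.3) holds for a.e. $t$ with some $\xi(t)$, and*

$$H(t,x(t),q(t),u(t))=\max_{v\in U(t)}H(t,x(t),q(t),v)\quad\text{a.e.},\tag{2.1}$$

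$$-q(1)\in\partial g(x(1))+N_C(x(1)),\tag{2.2}$$

$$\gamma(t)\in\hat N_{S(t)}(x(t))\quad\mu\text{-a.e.}\tag{2.3}$$

Thus our extremals are always normal. The necessary conditions in [1, 5] place $\mu$ on the contact set and $\gamma(t)$ in a convexified subdifferential of $h$. They imply (2.3) in each of these cases:

- $h$ is continuous, and convex in $x$;
- $h$ is the maximum of finitely many functions that are continuous together with their $x$-gradients.

The implication persists if an arbitrary function of $t$ is added to such an $h$, as in the discontinuous example of [1, Section 6]. Reentrant corners are discussed in Section 6.

The next identity is the computation behind [1, Proposition 4.1], written for general data.

**Lemma 2.2.** *Let $(x,u)$ be an extremal and $(x',u')$ an admissible process on $[s,1]$. Put $\Delta=x'-x$ and*

$$R(t)=H(t,x'(t),q(t),u'(t))-H(t,x(t),q(t),u(t))+\dot p(t)\cdot\Delta(t).$$

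*Then*

$$\begin{aligned}J_s(x',u')-J_s(x,u)+p(s)\cdot\Delta(s)={}&-\int_s^1R\,dt-\int_{[s,1]}\gamma\cdot\Delta\,d\mu\\&+g(x'(1))-g(x(1))+q(1)\cdot\Delta(1).\end{aligned}\tag{2.4}$$

*If $F(t,\cdot,u'(t))$ is Lipschitz of rank $K(t)$ on a set containing $x(t)$ and $x'(t)$, then*

$$R(t)\le\big((1+|q(t)|)K(t)+|\dot p(t)|\big)\,|\Delta(t)|\quad\text{a.e.}\tag{2.5}$$

*Proof.* The difference of the running costs is $q\cdot\dot\Delta+\dot p\cdot\Delta-R$. Integration by parts and Fubini's theorem give

$$\int_s^1(q\cdot\dot\Delta+\dot p\cdot\Delta)\,dt=q(1)\cdot\Delta(1)-p(s)\cdot\Delta(s)-\int_{[s,1]}\gamma\cdot\Delta\,d\mu .$$

This proves (2.4). Inequality (2.5) follows because $H(t,x,q,u)\ge H(t,x,q,u')$ by (2.1). □

## 3. Main Results

A *field* on a set $\Omega\subset[0,1]\times\mathbb R^n$ assigns to each $(\tau,\eta)\in\Omega$ an extremal starting there. Its cost is denoted by $W(\tau,\eta)$. Its state trajectory, extended by the constant $\eta$ on $[0,\tau]$, is denoted by

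$$X(\tau,\eta)\in C([0,1];\mathbb R^n).$$

The trajectories may merge, cross or leave $\Omega$. The tail of one member need not be a member.

The field is *countably Lipschitz* if $\Omega$ is a countable union of arbitrary sets on each of which $X$ is Lipschitz. This allows discontinuous fields, and fields that are smooth on each of countably many cells.

A function $c:[a,b]\to\mathbb R$ has *no downward jumps* if

$$\limsup_{r\uparrow s}c(r)\le c(s)\quad(a<s\le b),\qquad c(s)\le\limsup_{r\downarrow s}c(r)\quad(a\le s<b).\tag{3.1}$$

Continuous functions and nondecreasing functions have this property. It is preserved by adding a continuous function.

**Theorem 3.1.** *Assume H1–H3, and let a countably Lipschitz field on $\Omega$ be given.*

*(i) Let $(y,v)$ be an admissible process on $[\tau,1]$ whose trajectory has its graph in $\Omega$. If $s\mapsto W(s,y(s))$ has no downward jumps, then*

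$$W(\tau,y(\tau))\le J_\tau(y,v).$$

*(ii) Suppose that $\Omega$ is the set of all feasible initial conditions. Then every member of the field is a global minimizer if and only if $s\mapsto W(s,y(s))$ has no downward jumps for every admissible process $(y,v)$. In particular, continuity of $W$ is sufficient.*

We derive this from a stronger statement, which concerns one competitor at a time.

**Theorem 3.2.** *Assume H1–H3. Let $(y,v)$ be a process on $[a,b]$ and let $T\subset[a,b]$. For each $s\in T$ let $(x_s,u_s)$ be an extremal starting from $(s,y(s))$. Let $y_s$ equal $y$ on $[a,s]$ and $x_s$ on $[s,1]$. Let $c:[a,b]\to\mathbb R$ satisfy*

$$c(s)=\int_a^sL(t,y(t),v(t))\,dt+J_s(x_s,u_s)\qquad(s\in T).\tag{3.2}$$

*Suppose that*

1. *the set $\{y_s:s\in T\}$ has σ-finite length in $C([a,1];\mathbb R^n)$;*
2. *the set $c([a,b]\setminus T)$ is Lebesgue null;*
3. *$c$ has no downward jumps.*

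*Then $c$ is nondecreasing.*

No measurability with respect to $s$ is assumed.

The joint subdifferential is essential in both theorems. Consider the following variant of the example in [1, 2], which has no state or terminal constraint:

$$(P1)\quad\text{Minimize}\quad\int_\tau^1\big(|u-x|+x\big)\,dt,\qquad\dot x=u\in\mathbb R,\quad x(\tau)=\eta.$$

Hypotheses H1–H3 hold. The feedback $u=x$ generates the analytic family $x(t)=\eta e^{t-\tau}$, whose cost is also analytic. Every member satisfies (1.2), (2.1) and (2.2) with $p=q=0$.

Replacing the feedback by $u=x+v(t)$ changes the cost by

$$\int_\tau^1\big(|v(t)|+(e^{1-t}-1)v(t)\big)\,dt.$$

If $\tau<1-\log2$, this is negative for $v=-1$ on $[\tau,1-\log2]$ and $v=0$ afterwards. So Theorem 3.1 fails if (1.3) is replaced by (1.2).

## 4. Continuous Fields and Exceptional Sets

For continuous fields with bounded multipliers, the condition on the cost is automatic. This gives a counterpart of the sufficiency theorem of Weierstrass.

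**Proposition 4.1.** *Assume H1–H3. Suppose that for each $r>0$ there is $K_r\in L^1$ such that $F(t,\cdot,u)$ is Lipschitz of rank $K_r(t)$ on $rB$ for all $u\in U(t)$. Consider a countably Lipschitz field on $\Omega$ for which $X$ is continuous and*

$$|p(\tau)|+\|\dot p\|_{L^1}+\int|\gamma|\,d\mu$$

*is locally bounded on $\Omega$. Then $W(\tau,y(\tau))\le J_\tau(y,v)$ for every admissible process on $[\tau,1]$ with graph in $\Omega$.*

*In particular, a member of the field is a strong local minimizer if $\Omega$ contains all feasible points of a tube around its graph.*

*Proof.* Define $y_s$ and $c$ as in Theorem 3.2, using the field, with $T=[\tau,1]$. For $s<s'$, comparison on $[s,s']$ and on $[s',1]$ gives

$$\|y_s-y_{s'}\|\le\|X(s,y(s))-X(s',y(s'))\|+\int_s^{s'}|\dot y|\,dt.\tag{4.1}$$

Hence $s\mapsto y_s$ is continuous. Since the graph of $y$ is compact, the trajectories and multipliers involved are uniformly bounded.

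Apply Lemma 2.2 on $[s,1]$ to the extremal starting from $(s,y(s))$ and the process with trajectory $y_{s'}$. Here $\Delta(s)=0$, so for some constant $A$

$$c(s')-c(s)\ge-A\|y_{s'}-y_s\|\qquad(s<s').$$

This implies (3.1), and Theorem 3.1 applies. □

A synthesis often has a small set of initial conditions at which its members are abnormal or depend irregularly on the data. For competitors in the interior of $\Omega$, such a set can be ignored. The perturbation used to show this is the classical one [6, 8].

**Proposition 4.2.** *Assume H1–H3. Let $\Omega\subset\{h\le0\}$ and $E\subset\Omega$. Let $W:\Omega\to\mathbb R$ be continuous, and equal on $\Omega\setminus E$ to the cost of a countably Lipschitz field on that set. Suppose that either*

- *(a) $E$ has σ-finite $n$-dimensional Hausdorff measure, or*
- *(b) $E$ is Lebesgue null in $\mathbb R^{n+1}$ and $W$ is locally Lipschitz on $\operatorname{int}\Omega$.*

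*Let $(y,v)$ be admissible on $[\tau,1]$, with graph in $\Omega$ and with $(t,y(t))\in\operatorname{int}\Omega$ for $\tau<t<1$. Suppose that $F(t,y(t),v(t))$ and the function $K$ of H1 are essentially bounded, and that $W(1,y(1))\le g(y(1))$. Then $W(\tau,y(\tau))\le J_\tau(y,v)$.*

*Proof.* Fix $\tau<a<b<1$. For $\eta$ near $y(a)$, let $Y(\cdot,\eta)$ be the trajectory on $[a,b]$ with control $v$ and $Y(a,\eta)=\eta$. By Gronwall's inequality, $(t,\eta)\mapsto(t,Y(t,\eta))$ is a bi-Lipschitz map into $\operatorname{int}\Omega$. Put

$$E_\eta=\{t:(t,Y(t,\eta))\in E\},\qquad c(s)=\int_a^sL(t,Y(t,\eta),v(t))\,dt+W(s,Y(s,\eta)).$$

In case (a), $E_\eta$ is countable for a.e. $\eta$, by Eilenberg's inequality [18, 2.10.25] applied to the projection $(t,\eta)\mapsto\eta$. In case (b), $E_\eta$ is null for a.e. $\eta$, and $c$ is Lipschitz. In both cases $c(E_\eta)$ is null.

Apply Theorem 3.2 with $T=[a,b]\setminus E_\eta$. Its length condition follows from (4.1), as in Step 6 below. We obtain $c(a)\le c(b)$. Now let $\eta\to y(a)$, and then let $a\downarrow\tau$ and $b\uparrow1$. □

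## 5. Proof of the Main Results

**Step 1: We partition the data, uniformly with respect to the time coefficients.**

**Lemma 5.1.** *Let $D\subset\mathbb R^d\times\mathbb R^k$ and $\psi:\mathbb R^d\times\mathbb R^k\to\mathbb R^l$ be definable. Suppose that $D_w$ is closed and $\psi(w,\cdot)$ is locally Lipschitz for every $w$. Then $D$ has a finite partition into definable sets $P_i$, each contained in a $C^1$ cell $M_i\subset D$ on which $\psi$ is $C^1$, with the following property.*

*If $(w,z)\in P_i$ and $V$ is the tangent space of $(M_i)_w$ at $z$, then:*

1. *for each component $\psi^r$, every element of $\operatorname{co}\partial_z\psi^r(w,z)$ agrees on $V$ with the differential of $\psi^r(w,\cdot)|_{(M_i)_w}$;*
2. *every element of $N_{D_w}(z)$ vanishes on $V$.*

*Proof.* We show by induction on dimension that every definable subset of $D$ has such a partition. By (D1) it suffices to treat a cell $M$ on which $\psi$ is $C^1$.

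Let $Z$ be the set of points of $M$ at which 1 or 2 fails, with $M_i=M$. This set is definable, because subdifferentials, normal cones and tangent spaces are described by first-order formulas.

Fix $w$ with $M_w\neq\emptyset$. Apply Proposition 2.1 to the set $M_w$, once for each function $\psi^r(w,\cdot)$ and once for the indicator function of $D_w$. In each resulting partition, the manifolds of dimension $\dim M_w$ are open in $M_w$ and have the same tangent spaces as $M_w$. Thus $Z_w$ lies in a finite union of definable manifolds of smaller dimension.

By (D3), $\dim Z<\dim M$. Take $M\setminus Z$ as one piece and apply the induction hypothesis to $Z$. If $\dim M=0$, then $Z$ is empty, which starts the induction. □

Under H2(a), apply the lemma to $\psi$ and $D=\{(w,x,u):u\in U_0(w)\}$. The *label* $i(t,x,u)$ is the index of the piece containing $(w(t),x,u)$. Under H2(b), let the label be constant. Definable sets are Borel, so the label along a process is a measurable function of $t$.

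If $g$ and $C$ are definable, apply the lemma also to $\psi=g$ and $D=C$, with no parameter. The *terminal label* of a point of $C$ is the index of its piece. Otherwise let the terminal label be constant.

**Step 2: We obtain a pointwise estimate whose error does not involve the control increment.**

**Lemma 5.2.** *Fix $t$ and $q$, and write $H(x,u)=H(t,x,q,u)$. Suppose that $u$ maximizes $H(x,\cdot)$ over $U(t)$, and that $(\zeta,\xi)\in\operatorname{co}\partial H(x,u)$ with $\xi\in\operatorname{co}N_{U(t)}(u)$. Let $(x_j,u_j)\to(x,u)$, with $u_j\in U(t)$ and $i(t,x_j,u_j)=i(t,x,u)$. Then*

$$H(x_j,u_j)-H(x,u)-\zeta\cdot(x_j-x)\le o(|x_j-x|).\tag{5.1}$$

*Proof.* Under H2(b), continuity of $D_xF$ gives $\zeta=\nabla_xH(x,u)$. Since $H(x,u)\ge H(x,u_j)$, the estimate follows from the mean value theorem applied to $H(\cdot,u_j)$.

Assume H2(a). Put $w=w(t)$, and let $M$ be the cell associated with the common label. All the points $(x_j,u_j)$ lie in $M_w$, on which $H$ is $C^1$. Let $V$ be the tangent space of $M_w$ at $(x,u)$.

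We have $H=\Psi\circ\psi(w,\cdot)$ with $\Psi$ of class $C^1$. By the chain rule [16, Theorem 2.3.9],

$$(\zeta,\xi)\in\sum_r\partial_r\Psi(\psi(w,x,u))\,\operatorname{co}\partial_{x,u}\psi^r(w,x,u).$$

By property 1 of Lemma 5.1, $(\zeta,\xi)$ agrees on $V$ with the differential of $H|_{M_w}$. By property 2, $(0,\xi)$ vanishes on $V$. Hence $(x,u)$ is a critical point of the function

$$(x',u')\mapsto H(x',u')-\zeta\cdot x'\qquad\text{on }M_w.$$

Use (D2) to parametrize $M_w$ by $(x',\theta')\in Q\times(0,1)^e$. Write $u=\omega(x,\theta)$ and $u_j=\omega(x_j,\theta_j)$, so that $\theta_j\to\theta$. The function

$$G(x',\theta')=H(x',\omega(x',\theta'))-\zeta\cdot x'$$

is $C^1$, and its differential vanishes at $(x,\theta)$. The left side of (5.1) equals

$$[G(x_j,\theta_j)-G(x,\theta_j)]+[G(x,\theta_j)-G(x,\theta)].$$

The first bracket is $o(|x_j-x|)$, by the mean value theorem in a chart of $Q$. The second is nonpositive, because $\omega(x,\theta_j)\in U(t)$ and $u$ is a maximizer. □

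There is a similar estimate at the endpoint. Let $-q\in\partial g(x)+N_C(x)$, and let $x_j\to x$ in $C$ with the same terminal label as $x$. Then

$$g(x_j)-g(x)+q\cdot(x_j-x)\ge-o(|x_j-x|).\tag{5.2}$$

In the regular case this follows from the definitions. In the definable case, Lemma 5.1 shows that $x$ is a critical point of $x'\mapsto g(x')+q\cdot x'$ on a cell containing all the $x_j$.

**Step 3: We split an arbitrary family of extremals into countably many classes.**

Fix $a$. A *marked process* $z=(x,u,s)$ is an admissible process on $[a,1]$ together with a time $s\in[a,1]$ such that its restriction to $[s,1]$ is an extremal. For each marked process, choose multipliers on $[s,1]$. Choose also a rational $\rho$ and a function $K$ as in H1.

**Lemma 5.3.** *For every $\varepsilon>0$, the set of marked processes is a countable union of classes with the following property. If $z=(x,u,s)$ and $z'=(x',u',s')$ belong to the same class, and $p$ is the arc chosen for $z$, then*

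$$J_s(x',u')-J_s(x,u)+p(s)\cdot(x'(s)-x(s))\ge-\varepsilon\|x'-x\|.\tag{5.3}$$

*Proof.* It suffices to consider marked processes with a given $\rho$ and a given terminal label. Denote the label functions of $z,z'$ by $i,i'$. Define the pseudometric

$$d(z,z')=\|x-x'\|+\int_a^1\Big(\min\{1,|u-u'|+|i-i'|\}+|K-K'|\Big)\,dt.$$

It is induced by a map into a product of separable metric spaces, so it is separable.

We claim that each $z$ has a radius $r(z)>0$ such that (5.3) holds whenever $d(z,z')<r(z)$.

Otherwise there are marked processes $z_j$, with components $(x_j,u_j)$, that violate (5.3) and satisfy $d(z,z_j)\le2^{-j}$. By summability, for a.e. $t$ we have $u_j(t)\to u(t)$, and $i_j(t)=i(t)$ for all large $j$. Moreover,

$$K_j\le K^*:=K+\sum_k|K_k-K|\in L^1.$$

Put $\Delta_j=x_j-x$ and $d_j=\|\Delta_j\|$. We may assume $d_j\le\rho$. Apply Lemma 2.2 on $[s,1]$ and denote its integrand by $R_j$. By (2.5),

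$$R_j(t)\le\big((1+|q(t)|)K^*(t)+|\dot p(t)|\big)\,d_j.\tag{5.4}$$

If $d_j=0$, then (2.4) and (5.4) give (5.3). So $d_j>0$ for all $j$.

Lemma 5.2, with $\zeta=-\dot p(t)$, shows that $R_j(t)^+/d_j\to0$ for a.e. $t$. Since $x_j(t)\in S(t)$ for every $t$, condition (2.3) shows that $(\gamma\cdot\Delta_j)^+/d_j\to0$ $\mu$-a.e. The first quotient is dominated by virtue of (5.4), and the second is at most $|\gamma|$. Therefore

$$\int_s^1R_j^+\,dt+\int_{[s,1]}(\gamma\cdot\Delta_j)^+\,d\mu=o(d_j).$$

Together with (2.4) and (5.2), this bounds the left side of (5.3) from below by $-o(d_j)$. This contradicts the choice of the $z_j$ and proves the claim.

For each integer $k\ge1$, cover $\{z:r(z)>1/k\}$ by countably many of its subsets of $d$-diameter at most $1/k$. These subsets are the required classes. □

**Step 4: We prove a Sard-type lemma.**

The following is a metric form of a familiar fact about critical sets of small Hausdorff dimension; compare [15].

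**Lemma 5.4.** *Let $E$ be a set, let $c:E\to\mathbb R$, and let $Y$ map $E$ into a normed space. Suppose that $Y(E)$ has σ-finite length. Suppose also that, for each $\varepsilon>0$, $E$ is a countable union of sets on which*

$$|c(e)-c(e')|\le\varepsilon\|Y(e)-Y(e')\|.$$

*Then $c(E)$ is Lebesgue null.*

*Proof.* Use the hypothesis with $\varepsilon=1$ and pass to one of countably many subsets of $E$. We may then assume that $A=Y(E)$ has finite length and that $c=\varphi\circ Y$, with $\varphi:A\to\mathbb R$ Lipschitz.

Given $\varepsilon$, write $A=\bigcup_jA_j$ with $\varphi$ Lipschitz of rank $\varepsilon$ on each $A_j$. Since $\varphi$ is continuous, we may replace each $A_j$ by its closure in $A$. Taking successive differences gives a partition of $A$ into relatively Borel sets $A_j'$ with the same property. Hausdorff measure is additive on Borel subsets of the metric space $A$, so

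$$\mathcal H^1(\varphi(A))\le\varepsilon\sum_j\mathcal H^1(A_j')=\varepsilon\,\mathcal H^1(A).$$

Let $\varepsilon\to0$. □

**Step 5: We prove Theorem 3.2.**

Suppose that $c(\alpha)>c(\beta)$ for some $\alpha<\beta$. For $c(\beta)<\lambda<c(\alpha)$ put

$$s_\lambda=\sup\{s\in[\alpha,\beta]:c(s)\ge\lambda\}.$$

The first condition in (3.1) gives $c(s_\lambda)\ge\lambda$, and hence $s_\lambda<\beta$. Since $c<\lambda$ on $(s_\lambda,\beta]$, the second condition gives $c(s_\lambda)=\lambda$.

The map $\lambda\mapsto s_\lambda$ is nonincreasing. Therefore $c$ is decreasing on the set $E$ of all the points $s_\lambda$, and $c(E)=(c(\beta),c(\alpha))$.

For $s\in T$, follow $(y,v)$ until time $s$ and $(x_s,u_s)$ afterwards. This defines a marked process $z_s$ with trajectory $y_s$ and mark $s$.

Let $s<s'$ belong to $E\cap T$, and suppose that $z_s$ and $z_{s'}$ lie in the same class of Lemma 5.3. The two processes coincide on $[a,s]$, so the term in (5.3) containing $p(s)$ vanishes. By (3.2),

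$$0\le c(s)-c(s')\le\varepsilon\|y_s-y_{s'}\|.$$

Lemma 5.4 shows that $c(E\cap T)$ is null. The set $c(E\setminus T)$ is null by hypothesis. This is impossible, since $c(E)$ is a nonempty open interval. □

**Step 6: We prove Theorem 3.1.**

For (i), use the members of the field in Theorem 3.2, with $[a,b]=T=[\tau,1]$. Inequality (4.1) holds for any field.

Consider the times $s$ at which $(s,y(s))$ lies in one of the sets on which $X$ is Lipschitz. By (4.1), on this set of times $y_s$ is a Lipschitz function of the bounded real parameter $\int_\tau^s(1+|\dot y|)\,dt$. Hence $\{y_s\}$ has σ-finite length. The function

$$c(s)=\int_\tau^sL(t,y(t),v(t))\,dt+W(s,y(s))$$

has no downward jumps, so it is nondecreasing. The inequality $c(\tau)\le c(1)$ is assertion (i).

In (ii), every admissible trajectory has its graph in $\Omega$, so sufficiency follows from (i). Conversely, suppose that all members of the field are minimizers. For $s<s'$, following $(y,v)$ on $[s,s']$ and the field afterwards gives an admissible process from $(s,y(s))$. Thus $c(s)\le c(s')$, and $W(s,y(s))$ has no downward jumps. □

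## 6. Remarks

**The length condition.** A definable Lipschitz function of finitely many variables has finitely many Clarke critical values [12]. One might therefore expect continuity of the field to suffice in Theorem 3.1(i) when the data are definable. It does not.

The construction below combines the binary expansions in Kupka's example [20] with the idea of Whitney's critical arc [19]. For related failures of Sard's theorem, see [21, 22].

**Proposition 6.1.** *There is a problem in $\mathbb R^3$ satisfying H1, H3 and both alternatives in H2, with $F$ uniformly Lipschitz in $(x,u)$, and a field on $\Omega=[0,1]\times(-1,0)^3$, with the following properties. The map $X$ is Hölder continuous of every exponent less than one, $W$ is continuous, and the multipliers are bounded. Yet the conclusion of Theorem 3.1(i) fails.*

*Proof.* Choose a piecewise polynomial $C^1$ function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,8/9]$ and $\chi=1$ on $[1,\infty)$. For $j\ge3$ put

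$$\delta_j=j^22^{-j},\qquad I_j=\Big[1-\frac1{2j},\,1-\frac1{2j+1}\Big],\qquad\beta_j(\alpha)=\chi\Big(\frac{\alpha_1}{\delta_j}\Big)\chi\Big(\frac{\alpha_2}{\alpha_1}\Big).$$

Here $\alpha\in\mathbb R^2$, and $\beta_j=0$ when $\alpha_1\le0$. We have $\delta_{j+1}\le\frac89\delta_j$ and $|\nabla\beta_j|=O(1/\delta_j)$.

The state is $(\alpha,\theta)\in\mathbb R^2\times\mathbb R$. The velocity $\dot\theta$ is an unrestricted control. So is $\dot\alpha$ on $[0,\frac12]$, while $\dot\alpha=0$ afterwards. There is no terminal cost, and no state or terminal constraint. Set

$$L(t,\alpha,\theta)=\frac{2^{-j}}{|I_j|}\big(2\chi(\theta/\delta_j)-1\big)\big(1-\beta_j(\alpha)\big)\qquad(t\in I_j),$$

and $L=0$ at other times. This function is $C^1$ in the state, with uniformly bounded gradient. It is semialgebraic in the state and two time coefficients. So the hypotheses on the data hold.

A *configuration* is a sequence $\kappa=(\alpha,\theta_3,\theta_4,\dots)$ with $0\le\theta_j\le\delta_j$. It determines a trajectory $Z_\kappa$ that vanishes on $[0,\frac14]$, equals $(\alpha,0)$ at times $\frac12$ and $1$, equals $(\alpha,\theta_j)$ on $I_j$, and is affine on the intervening intervals. The map $\kappa\mapsto Z_\kappa$ is Lipschitz for the supremum norms.

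A process that agrees with $Z_\kappa$ on $[\frac12,1]$ has cost

$$G(\kappa)=\sum_{j\ge3}2^{-j}\big(2\chi(\theta_j/\delta_j)-1\big)\big(1-\beta_j(\alpha)\big).$$

Call $\kappa$ *critical* if all partial derivatives of $G$ vanish there. The process is then an extremal. Indeed, take $p(t)=-\int_t^1\nabla_xL\,ds$. Its $\theta$-component vanishes identically and its $\alpha$-component vanishes for $t\le\frac12$, so $H$ is independent of the control.

For each binary sequence $\sigma=(\sigma_j)_{j\ge3}$, the configuration $\alpha=0$, $\theta_j=\sigma_j\delta_j$ is critical. Consider two sequences that agree before the index $k$ and continue as $(0,1,1,\dots)$ and $(1,0,0,\dots)$. Both satisfy

$$\sum_{j\ge k}2^{-j}(2\sigma_j-1)=0.\tag{6.1}$$

We join their configurations by five segments of critical configurations, each of length at most $\delta_k$.

1. Move $\alpha$ from $0$ to $(\delta_k,0)$. All the $\beta_j$ and their gradients vanish on this segment.
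2. Move $\alpha$ to $(\delta_k,\delta_k)$. For $j<k$, $\beta_j$ and its gradient vanish. For $j\ge k$, the gradients $\nabla\beta_j$ coincide. So $\nabla_\alpha G=0$ by (6.1).
3. Move the $\theta_j$, $j\ge k$, to their new values. Here $\beta_j=1$ for $j\ge k$, and all the gradients $\nabla\beta_j$ vanish.
4. Move $\alpha$ back to $(\delta_k,0)$, using (6.1) again.
5. Move $\alpha$ back to $0$.

Whenever $\theta_j\in\{0,\delta_j\}$, the derivative with respect to $\theta_j$ vanishes because $\chi'(0)=\chi'(1)=0$.

Now construct a Cantor set in $[0,\frac1{24}]$ whose intervals of generation $k\ge3$ have length $\Lambda_k=2^{-k}/k$. Each splits into two intervals of the next generation and a central gap of length $2^{-k}/(k(k+1))$. Let $\sigma_k=0$ for the left interval and $\sigma_k=1$ for the right one.

Map each point of the Cantor set to the configuration of its binary sequence. On each gap, traverse the five segments above in equal times. This defines a path $r\mapsto\kappa(r)$ of critical configurations.

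On a gap of generation $k$, the speed of this path is $O(k^4)$. On an interval of generation $k$, its oscillation is at most $\delta_k$. Suppose that $\Lambda_{k+1}<r'-r\le\Lambda_k$. Then $[r,r']$ meets at most two intervals of generation $k$, and the rest of it lies in earlier gaps. Consequently

$$\|\kappa(r')-\kappa(r)\|\le2\delta_k+O(k^4)(r'-r)=O\big((r'-r)\,|\log(r'-r)|^4\big).$$

Choose Lipschitz functions $\phi_1,\phi_2$ with values in $[0,1]$. Let $\phi_1=1$ on $[0,\frac1{24}]$ and $\phi_1=0$ on $[\frac18,1]$. Let $\phi_2=0$ on $[0,\frac14]$ and $\phi_2=1$ on $[\frac12,1]$. Define

$$X(\tau,\eta)(t)=Z_{\kappa((1/24-\tau)^+)}(t)+\big(1-\phi_1(\tau)\phi_2(t)\big)\eta.$$

For $\tau\le\frac1{24}$ this is an extremal by the argument above. For larger $\tau$ it stays in $[-1,0]^3$, where $\nabla_xL=0$, so it is an extremal with $p=0$. The field has the asserted regularity.

However, $W(0,\eta)=\sum_{j\ge3}2^{-j}=\frac14$, while the constant trajectory at $\eta$ has cost $-\frac14$. □

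**Hypothesis H2.** Lipschitz continuity of the data alone is not enough. Take a Lipschitz function $\varphi$ on $\mathbb R$ with $\operatorname{co}\partial\varphi\equiv[-1,1]$, as in [23]. Let $\dot x=u\in\mathbb R$ and $L=\varphi(x)$, with no terminal cost or constraints. The constant trajectories form a Lipschitz field with $p=0$ and continuous cost. For $\tau<1$, such a trajectory is optimal only if it sits at a minimum point of $\varphi$.

**Reentrant corners.** Suppose that $S(t)=S_0(w(t))$, where $w$ is Borel and $S_0$ has closed values and definable graph. Suppose also that all the measures $\mu$ in the family are absolutely continuous with respect to one finite Borel measure $\nu$. Then Theorems 3.1 and 3.2 remain true with (2.3) weakened to

$$\gamma(t)\in\overline{\operatorname{co}}\,N_{S(t)}(x(t))\quad\mu\text{-a.e.}\tag{6.2}$$

To see this, apply Lemma 5.1 to the graph of $S_0$, with $\psi=0$. Add to $d(z,z')$ the $\nu$-measure of the set of times at which the resulting labels differ. The pseudometric remains separable. In the proof of Lemma 5.3, property 2 of Lemma 5.1 then gives $\gamma(t)\cdot\Delta_j(t)=o(|\Delta_j(t)|)$ for $\mu$-a.e. $t$. This is the only place where (2.3) was used.

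Without the common measure, (6.2) is not enough. Take $\dot x=u\in\mathbb R^2$, $L=|u|^2/2$ and $h=-\max\{x_1,x_2\}$, with endpoints $(-2,1)$ and $(1,-2)$. For each $\theta\in[\frac13,\frac23]$, consider the trajectory made of two affine pieces that meet at the origin at time $\theta$. It satisfies the weakened conditions with $q=\dot x$, because the jump of $\dot x$ lies in the closed negative quadrant. Its cost is

$$\frac52\Big(\frac1\theta+\frac1{1-\theta}\Big).$$

Let $y$ be the trajectory with $\theta=\frac12$, and fix a small $\delta>0$. For $s<\delta$, assign to $(s,y(s))$ the two-piece trajectory that reaches the origin at time $\frac12+\delta-s$. For $s\ge\delta$, assign the tail of $y$. This family is Lipschitz, has continuous cost and satisfies the weakened conditions. Its first member costs more than $y$.

The Hamiltonian is not constant along these spurious extremals. We do not know whether, for autonomous definable problems, adding its constancy to (6.2) restores the theorem at reentrant corners.

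## References

[1] M. d. R. de Pinho, M. M. A. Ferreira and F. A. C. C. Fontes. An Euler-Lagrange inclusion for optimal control problems with state constraints. *J. Dynam. Control Systems*, 8:23–45, 2002.

[2] M. d. R. de Pinho and R. B. Vinter. An Euler-Lagrange inclusion for optimal control problems. *IEEE Trans. Automat. Control*, 40:1191–1198, 1995.

[3] M. d. R. de Pinho, M. M. A. Ferreira and F. A. C. C. Fontes. Unmaximized inclusion necessary conditions for nonconvex constrained optimal control problems. *ESAIM Control Optim. Calc. Var.*, 11:614–632, 2005.

[4] F. H. Clarke and M. d. R. de Pinho. The nonsmooth maximum principle. *Control Cybernet.*, 38:1151–1168, 2009.

[5] M. H. A. Biswas and M. d. R. de Pinho. A variant of nonsmooth maximum principle for state constrained problems. arXiv:1303.3933, 2013.

[6] V. G. Boltyanskii. Sufficient conditions for optimality and the justification of the dynamic programming method. *SIAM J. Control*, 4:326–361, 1966.

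[7] P. Brunovský. Existence of regular synthesis for general control problems. *J. Differential Equations*, 38:317–343, 1980.

[8] B. Piccoli and H. J. Sussmann. Regular synthesis and sufficiency conditions for optimality. *SIAM J. Control Optim.*, 39:359–410, 2000.

[9] H. Schättler. Local fields of extremals for optimal control problems with state constraints of relative degree 1. *J. Dynam. Control Systems*, 12:563–599, 2006.

[10] A. Nowakowski. Field theories in the modern calculus of variations. *Trans. Amer. Math. Soc.*, 309:725–752, 1988.

[11] G. Stefani and P. Zezza. A Hamiltonian approach to sufficiency in optimal control with minimal regularity conditions: Part I. arXiv:1507.03794, 2015.

[12] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18:556–572, 2007. Numbering as in arXiv:math/0601530.

[13] S. Marx and E. Pauwels. Path differentiability of ODE flows. *J. Differential Equations*, 338:321–351, 2022.

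[14] S. Saks. *Theory of the Integral*. Second edition, Warsaw, 1937.

[15] A. Norton. A critical set with nonnull image has large Hausdorff dimension. *Trans. Amer. Math. Soc.*, 296:367–376, 1986.

[16] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[18] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[19] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

[20] I. Kupka. Counterexample to the Morse-Sard theorem in the case of infinite-dimensional manifolds. *Proc. Amer. Math. Soc.*, 16:954–957, 1965.

[21] A. Lerario, L. Rizzi and D. Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.

[22] B. Wang and I. Zelenko. An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps. arXiv:2610.24080, 2026.

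[23] R. T. Rockafellar. Favorable classes of Lipschitz-continuous functions in subgradient optimization. In *Progress in Nondifferentiable Optimization*, IIASA, Laxenburg, 1982.
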